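\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\br}[1]{[\![\,#1\,]\!]}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Monotone Runs and the Homogenized Diffusion Constant:\\
Dimension-Free Bounds for Reversible Periodic SDEs}
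\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindner, Schmei\ss er, Trolldenier and Wegener proposed to estimate diffusion constants from multiscale data at step sizes $\delta$ for which the mean length $L(\delta)$ of monotone runs is close to $2$. We show that run lengths control the bias of the quadratic variation estimator, in the limit of a long record, for stationary reversible diffusions with smooth, elliptic, periodic coefficients. For additive noise of strength $\sigma$, the homogenized diffusion constant $A$ satisfies $0\le 1-A/\sigma\le C\Ar$, where $\Ar=\int_0^\infty(1/L(\delta)-1/2)\dd\delta/\delta$. The constant $C$ does not depend on the dimension, the period or the potential, and no separation of scales is assumed. For additive noise in dimension one we prove $A^2\ge\sigma^2e^{-6\Ar}$, and the constant $6$ is optimal. At any given step size, and for multiplicative noise as well, the bias is bounded in terms of the largest noise amplitude, a tail of the same integral, and the discrepancy between the mean absolute and the mean square increments. Examples show that neither this discrepancy nor reversibility can be omitted. The main tool is a monotonicity formula for a heat content energy that needs no curvature assumption.
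\end{abstract}

\noindent\textbf{AMS-Classification:} 60H10, 60J60, 62M05, 35B27

\section{Introduction}

The diffusion constant that one reads off a trajectory in a rough energy landscape depends on the step size. A standard example is the SDE with additive noise
\begin{equation}\label{eqLangevin}
\mathrm{d}\bX_t=-\frac{\sigma^2}{2}\nabla V(\bX_t)\dd t+\sigma\dd\mathbf{W}_t
\end{equation}
in $\R^d$, with a smooth periodic potential $V$, of which only the last component $X_t$ is observed. For a long record, the quadratic variation estimator with step size $\delta$ converges to
\[
\hat A(\delta)=\bigl(\E(X_\delta-X_0)^2/\delta\bigr)^{1/2}.
\]
This function decreases from $\sigma$ to the homogenized diffusion constant $A$, which is the quantity of interest. Since $V$ is unknown and may vary on many scales, one would like to bound the bias $\hat A(\delta)-A$ by statistics of the data.

Pavliotis and Stuart \cite{PS07} showed that subsampling removes the bias asymptotically for two-scale potentials, at rates that depend on the scale separation parameter $\varepsilon$. Estimators that avoid subsampling are developed in \cite{KPK13,MP18,AGPSZ23,GZ21}, again in a framework of separated scales. Recently, Lindner, Schmei\ss er, Trolldenier and Wegener \cite{LSTW26} proposed an indicator that does not refer to $\varepsilon$. A \emph{monotone run} is a maximal block of consecutive increments of equal sign. They prove that the mean run length $L(\delta)$ of an ergodic SDE with additive noise tends to $2$ as $\delta\to0$, and they subsample where the empirical mean run length stays near $2$. Their theorem shows that data from the target model pass this test. That passing the test says something about the bias is supported in \cite{LSTW26} by numerical experiments.

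We prove statements in this converse direction. They involve the area under the run curve,
\[
\Ar=\int_0^\infty\Bigl(\frac1{L(\delta)}-\frac12\Bigr)\frac{\mathrm{d}\delta}{\delta},
\]
which depends only on the signs of increments. For \eqref{eqLangevin} the integrand is nonnegative, and we show that
\begin{equation}\label{eqIntro1}
0\le1-\frac A\sigma\le C\Ar
\end{equation}
with one constant $C$ for all dimensions and all smooth periodic potentials. For $d=1$ and period $p$ we obtain the approximate sum rule
\begin{equation}\label{eqIntro2}
0\le 6\Ar-\log\frac{\sigma^2}{A^2}\le 2\log\bigl(1+p\|V'\|_\infty\bigr)+C .
\end{equation}
At low temperature $A/\sigma$ is exponentially small, and \eqref{eqIntro2} recovers it from run lengths up to a polynomial factor. Inequality \eqref{eqIntro1} is the case $\delta\to0$ of a bound that holds at every step size, for reversible periodic diffusions with elliptic noise of amplitude at most $\sigma$:
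\begin{equation}\label{eqIntro3}
0\le\hat A(\delta)-A\le2\bigl(\hat A(\delta)-A_1(\delta)\bigr)
+C\sigma\int_0^\infty\Bigl(\frac1{L(s)}-\frac12\Bigr)(1-e^{-s/\delta})\frac{\mathrm{d}s}{s}.
\end{equation}
Here $A_1(\delta)$ is an estimator based on mean absolute increments. The first term vanishes for Brownian motion and resembles Geary's test of normality \cite{Gea35}.

The inequality $A\le\hat A(\delta)$ belongs to the classical spectral theory of reversible processes \cite{KV86,DFGW89}, which also gives decompositions of $A^2$ into scales \cite{Mou16}. The work lies in the lower bounds on $A$. Such bounds are usually obtained from Thomson's principle, with test flows that require knowledge of the model; see \cite{Sha26} for a recent version. The quantity $1/L$ is known in ordinal time series analysis as the turning rate, with value $1/2$ for Brownian motion and $2/3$ for white noise \cite{Ban19}. We know of no earlier bound on a homogenized coefficient in terms of it.

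Our proof views the mean absolute increment as the total heat content of the level sets of the observed coordinate. Esedo\=glu and Otto \cite{EO15} identified heat content as the energy behind threshold dynamics and proved a monotonicity property in the step size in flat space; see \cite{UL24} for the related median filter. We use that the squared norm of the first variation of this energy is a multiple of $1/L-1/2$. Monotonicity is then obtained by comparison with a weighted average of conditional quantiles, which works without translation invariance or curvature bounds. The proof of \eqref{eqIntro2} uses averaged Riccati identities in the manner of Kotani \cite{Kot84}. That result is akin to the square function and entropy characterizations of weights and strings in \cite{FKP91,BD20}.

Section~\ref{secResults} states and proves the main results. Section~\ref{secRate} draws consequences for subsampling, including a version for confining potentials. Section~\ref{secExamples} gives examples on sharpness and on the limits of the run criterion. A decay estimate is proved in Appendix~\ref{secAppendix}.

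\section{Analytical results}\label{secResults}

The letter $C$ denotes absolute constants, which may change from line to line.

\begin{assumption}\label{ass}
The potential $V\colon\R^d\to\R$ and the field $a$ of symmetric positive definite $d\times d$ matrices are smooth and $p\Z^d$-periodic for some $p>0$. The process $\bX$ is the diffusion on $\R^d$ with generator
\[
\mathcal{L}f=\tfrac12e^{V}\dv(e^{-V}a\nabla f).
\]
Its initial law $\mu$ is the probability measure on $[0,p)^d$ with density proportional to $e^{-V}$. We write $X$ for the $d$-th component of $\bX$ and set $\sigma^2=\max a_{dd}$.
\end{assumption}

The noise is \emph{additive} if $a$ is constant. Modulo $p$, the process $\bX$ is stationary, reversible and exponentially mixing. We write $\av{f}=\int f\dd\mu$ and $\|f\|^2=\av{f^2}$ for periodic $f$. As $t\to\infty$, the variable $(X_t-X_0)/\sqrt t$ converges to a centered normal law, together with its second moment \cite{DFGW89}. The limiting variance is denoted by $A^2$.

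By the ergodic theorem, as in the proof of \cite[Theorem~2.3]{LSTW26}, the mean length of the monotone runs of $(X_{n\delta})_{n\ge0}$ converges almost surely to
\[
L(\delta)=1\big/P\bigl((X_{2\delta}-X_\delta)(X_\delta-X_0)<0\bigr).
\]
Define the \emph{run excess}, its average over nearby step sizes, and its tail area by
\[
r(\delta)=\frac1{L(\delta)}-\frac12,\qquad
\bar r(\delta)=\int_0^\infty e^{-t}r(\delta t)\dd t,
\]
\[
\Ar(\delta)=\int_\delta^\infty\bar r(s)\frac{\mathrm{d}s}s=\int_0^\infty r(s)(1-e^{-s/\delta})\frac{\mathrm{d}s}s .
\]
We will see that $0\le r\le1/6$. The total area is $\Ar=\Ar(0+)$. Finally, let $\tau$ be exponentially distributed with mean $\delta$ and independent of $\bX$, and put
\[
A_1(\delta)=\sqrt{2/\delta}\;\E|X_\tau-X_0|,\qquad
A_2(\delta)=\bigl(\E(X_\tau-X_0)^2/\delta\bigr)^{1/2}.
\]
For a Brownian motion, both are equal to its diffusion constant.

\subsection{Run lengths and the bias of the quadratic variation}

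The first result says that $A_1$ and $2A_1-A_2$ can decrease only as fast as the run excess allows.

\begin{theorem}[Monotonicity formula]\label{thmMono}
Under Assumption~\ref{ass}, for all $\delta>0$,
\begin{align}
\delta A_1'(\delta)&\ge-\frac8{\sqrt3}\,A_2(\delta)\sqrt{\bar r(\delta)},\label{eqMono1}\\
\delta\,(2A_1-A_2)'(\delta)&\ge-C\sigma\,\bar r(\delta).\label{eqMono2}
\end{align}
\end{theorem}

The first inequality has an explicit constant. The second is linear in the run excess, which is what leads to the area.

\begin{theorem}[Enclosure of the homogenized constant]\label{thmBias}
Under Assumption~\ref{ass}, for all $\delta>0$,
\begin{gather}
2A_1(\delta)-A_2(\delta)-C\sigma\Ar(\delta)\le A\le A_2(\delta)\le\hat A(\delta),\label{eqEncl}\\
A_1(\delta)-\frac8{\sqrt3}A_2(\delta)\int_\delta^\infty\sqrt{\bar r(s)}\,\frac{\mathrm{d}s}s\le A.\label{eqEncl2}
\end{gather}
All these bounds converge to $A$ as $\delta\to\infty$. Moreover, \eqref{eqIntro3} holds, and for additive noise $0\le1-A/\sigma\le C\Ar$.
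\end{theorem}

\begin{theorem}[Sharp form in dimension one]\label{thmOne}
Suppose that Assumption~\ref{ass} holds with $d=1$. Then
\begin{equation}\label{eqOne}
A^2\ge\exp\bigl(\av{\log a}-6\Ar\bigr).
\end{equation}
For additive noise, \eqref{eqIntro2} holds. The constant $6$ in \eqref{eqOne} cannot be lowered, even for additive noise.
\end{theorem}

\subsection{Derivation of the results in arbitrary dimension}

We first record some consequences of reversibility. Lemma~\ref{lemExact} then gives a lower bound for $A_1'$ with two nonnegative remainders, which already implies \eqref{eqMono1}. Lemmas~\ref{lemAbsorb} and~\ref{lemWeight} use these remainders to reach \eqref{eqMono2}.

\begin{lemma}\label{lemBasic}
Let $u_\delta(x)=\E_x\sgn(X_\delta-X_0)$ and $u(x)=\E_x\sgn(X_\tau-X_0)$. Then
\[
r(\delta)=\tfrac12\|u_\delta\|^2\le\tfrac16,\qquad\|u\|^2\le2\bar r(\delta).
\]
Furthermore, $A\le A_2\le\hat A\le\sigma$, the functions $A_1$, $A_2$, $\hat A$ tend to $A$ at infinity, and
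\begin{equation}\label{eqA2}
-\delta\,(A_2^2)'(\delta)=\frac2\delta\,\bigl\|\E_{\cdot}(X_\tau-X_0)\bigr\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Given $\bX_\delta$ modulo $p$, the variables $X_0-X_\delta$ and $X_{2\delta}-X_\delta$ are independent with the same continuous law, by reversibility. They have equal signs with probability $(1+\|u_\delta\|^2)/2$, which gives the formula for $r$. The bound on $u$ is Jensen's inequality. Likewise, $X_0-X_{\delta/2}$ and $X_\delta-X_{\delta/2}$ are conditionally independent with a common distribution function. Its value $U$ at the first variable is uniform on $[0,1]$, and $u_\delta(\bX_0)=\E[1-2U\mid\bX_0]$. Hence $\|u_\delta\|^2\le1/3$.

Let $b=\mathcal{L}x_d$ and $P_t=e^{t\mathcal{L}}$. It\^o's formula and time reversal give
\[
\frac{\mathrm{d}}{\mathrm{d}t}\E(X_t-X_0)^2=\av{a_{dd}}-2\E[(X_t-X_0)b(\bX_0)]=\av{a_{dd}}-2\int_0^t\av{b\,P_sb}\dd s .
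\]
Thus $\hat A\le\sigma$. If $\nu$ is the spectral measure of $b$ for $-\mathcal{L}$, then
\[
\hat A(\delta)^2=A^2+2\int\frac{1-e^{-\delta\lambda}}{\delta\lambda^2}\,\nu(\mathrm{d}\lambda),\qquad
A_2(\delta)^2=A^2+2\int\frac{\nu(\mathrm{d}\lambda)}{\lambda(1+\delta\lambda)}.
\]
The remaining inequalities follow from $1-e^{-t}\ge t/(1+t)$, and \eqref{eqA2} follows from $\E_\cdot(X_\tau-X_0)=\delta(1-\delta\mathcal{L})^{-1}b$. The central limit theorem and the bound $\hat A\le\sigma$ give $A_1\to A$.
\end{proof}

\paragraph{Notation.}
Fix $\delta$. For the rest of this subsection we write
\[
\Delta=\delta\mathcal{L},\qquad
\nabla f\cdot\nabla g=\frac\delta2\sum_{i,j}a_{ij}\,\partial_if\,\partial_jg,\qquad
\varphi(x)=\frac{x_d}{\sigma\sqrt{\delta/2}},
\]
and $\dv$ is the negative adjoint of this gradient with respect to $\mu$. Thus $\Delta=\dv\nabla$ and $|\nabla\varphi|\le1$. The operator $R=(1-\Delta)^{-1}$ is given by $Rf(x)=\E_xf(\bX_\tau)$. With $Z=\varphi(\bX_\tau)$, set
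\[
v(x)=\E_x(Z-\varphi(x)),\qquad\ell(x)=\E_x|Z-\varphi(x)| .
\]
For a level $y\in\R$ let
\[
\chi(x,y)=\one_{\{\varphi(x)>y\}},\qquad F(x,y)=P_x(Z>y).
\]
All differential operators act on $x$. We have $\Delta F=F-\chi$ and $\int|F-\chi|\dd y=\ell$.

Let $\Theta$ be the distribution function with density $\frac12e^{-|t|}$. Define $z(x,y)$ by $F=\Theta(z)$, and put
\[
m=\tfrac12e^{-|z|}=\min(F,1-F),\qquad
\epsilon=2\cdot\one_{\{z>0\}}-1,\qquad
M=\{\chi\ne\one_{\{z>0\}}\}.
\]
The set $M$ consists of the levels between $\varphi(x)$ and the median of $Z$. With $q=|\nabla z|^2-1$ we have, almost everywhere,
\begin{equation}\label{eqz}
\nabla F=m\nabla z,\qquad
\Delta F=\epsilon(\one_M-m),\qquad
\Delta z=\epsilon\,(q+\one_M/m).
\end{equation}

Extend $\mu$ periodically to the cylinder $\mathcal{C}=(\R/p\Z)^{d-1}\times\R$, and let $p'=\varphi(pe_d)$. For integrable functions that are invariant under $(x,y)\mapsto(x+pe_d,y+p')$, put
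\[
\br{f}=\int_{[0,p)^d}\int_\R f\dd y\dd\mu=\int_0^{p'}\!\!\int_{\mathcal{C}}f\dd\mu\dd y .
\]
Since $Z$ has an exponential moment, $m$ decays exponentially in $|\varphi(x)-y|$. Interior estimates and Harnack's inequality show that $F$ is locally in $W^{2,k}$ for all $k<\infty$ and that $\nabla z$ is bounded. These facts justify the integrations by parts below. Their constants depend on the coefficients but enter none of our estimates.

Finally, let $\Psi$ be the distribution function with density $w(s)=e^{-2|s|}$, and define
\begin{equation}\label{eqpsi}
\psi=\varphi+\int_\R(\Psi(z)-\chi)\dd y,\qquad
D_s=\Theta(z-s)-R\one_{\{z>s\}}\quad(s\in\R).
\end{equation}
The function $\psi$ is a weighted average of the quantiles of $Z$, and $\psi-\varphi$ is periodic. The two remainders are
\[
S=\int_\R w(s)\br{D_s^2+|\nabla D_s|^2}\dd s,\qquad
T=\br{\one_M\bigl(1-(1+|z|)e^{-|z|}\bigr)}.
\]

\begin{lemma}\label{lemExact}
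It holds that $\ \delta A_1'(\delta)/\sigma\ge2S+T-2\av{u(\psi-\varphi)}$.
\end{lemma}

\begin{proof}
\emph{Step 1: heat content.} Let $G\subset\mathcal{C}$ agree with $\{\varphi>0\}$ outside a compact set. Write
\[
\mathcal{H}(G)=\int_{\mathcal{C}}\E_x|\one_G(\bX_\tau)-\one_G(x)|\dd\mu,\qquad
Q_G(H)=\int_{\mathcal{C}}\bigl((H-\one_G)^2+|\nabla H|^2\bigr)\dd\mu .
\]
The function $H_G=R\one_G$ solves the Euler equation $\Delta H_G=H_G-\one_G$ of $Q_G$. Integration by parts and the symmetry of $R$ give $Q_G(H_G)=\int_G(1-H_G)\dd\mu=\mathcal{H}(G)/2$. Hence, whenever $H-H_G\in H^1(\mathcal{C})$,
\begin{equation}\label{eqQ}
\mathcal{H}(G)=2Q_G(H)-2\int_{\mathcal{C}}\bigl((H-H_G)^2+|\nabla(H-H_G)|^2\bigr)\dd\mu .
\end{equation}
Let $J(f)=\E|f(\bX_\tau)-f(\bX_0)|$. Integrating over the sets $G=\{\varphi>y\}$ yields
\[
J(\varphi)=2(K_0+K_1),\qquad K_0=\br{(F-\chi)^2},\quad K_1=\br{|\nabla F|^2}.
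\]
If the mean of $\tau$ is changed to $t\delta$, the gradient term in $Q_G$ is multiplied by $t$. The resulting value $J_t(\varphi)$ is differentiable in $t$ and at most $2(K_0+tK_1)$, with equality at $t=1$. So its derivative there is $2K_1$. Since $A_1(t\delta)=\sigma t^{-1/2}J_t(\varphi)$, we obtain
\begin{equation}\label{eqDer}
\delta A_1'(\delta)=\sigma(K_1-K_0).
\end{equation}

\emph{Step 2: a lower bound for $J(\psi)$.} By reversibility,
\begin{equation}\label{eqLower}
J(\psi)\ge\E\bigl[\sgn(X_\tau-X_0)\,(\psi(\bX_\tau)-\psi(\bX_0))\bigr]=J(\varphi)-2\av{u(\psi-\varphi)}.
\end{equation}

\emph{Step 3: an upper bound for $J(\psi)$.} By \eqref{eqpsi},
\[
\psi(x')-\psi(x)=\iint w(s)\bigl(\one_{\{z(x',y)>s\}}-\one_{\{z(x,y)>s\}}\bigr)\dd s\dd y .
\]
Apply the triangle inequality, and then \eqref{eqQ} with $G=\{z>s\}$ and $H=\Theta(z-s)$. The integrand of $Q_G(H)$ is $\frac14e^{-2|z-s|}(1+|\nabla z|^2)$. Since $\int w(s)\frac14e^{-2|z-s|}\dd s=m^2(|z|+\frac12)$, we get
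\begin{equation}\label{eqUpper}
J(\psi)\le\br{(1+2|z|)(m^2+|\nabla F|^2)}-2S .
\end{equation}
Test the equation for $F$ in \eqref{eqz} with $zm$, whose gradient is $(1-|z|)\nabla F$. This gives
\[
\br{|z|(m^2+|\nabla F|^2)}=K_1+\br{\one_M|z|m}.
\]
Moreover $K_0=\br{m^2}+\br{\one_M(1-2m)}$. The right-hand side of \eqref{eqUpper} therefore equals $K_0+3K_1-T-2S$, that is,
\[
J(\psi)\le J(\varphi)+(K_1-K_0)-T-2S .
\]
Together with \eqref{eqDer} and \eqref{eqLower}, this proves the lemma.
\end{proof}

By \eqref{eqA2}, the mean displacement $v$ is square integrable over logarithmic step sizes. We have no such identity for the nonlinear quantity $\psi-\varphi$. The next lemma replaces it by a linear one, at a cost covered by $S$ and $T$. Let
\[
R_4=(1-\Delta/4)^{-1},\qquad\eta=R_4u .
\]
Then $|\eta|\le1$, and the spectral theorem gives
\begin{equation}\label{eqeta}
\|\eta\|\le\|u\|,\qquad\|\nabla\eta\|\le\|u\|,\qquad\|\Delta\eta\|\le4\|u\|.
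\end{equation}

\begin{lemma}\label{lemAbsorb}
It holds that $\ 2\av{u(\psi-R_4\varphi)}\le2S+T+C\av{(\eta^2+|\nabla\eta|^2)(1+\ell)}$.
\end{lemma}

\begin{proof}
Put $\rho=(1-\Delta/4)\Psi(z)-\chi$ and $\rho_s=(1-\Delta)D_s$. By \eqref{eqpsi} we have $\int\rho\dd y=(1-\Delta/4)\psi-\varphi$, so that
\[
\av{u(\psi-R_4\varphi)}=\br{\eta\rho}.
\]
Let $m_s$ and $\epsilon_s$ be defined like $m$ and $\epsilon$, with $z-s$ in place of $z$. We have $\Psi(z)=\one_{\{z>0\}}-2\epsilon m^2$, $\Psi'(z)=4m^2$ and $\Psi''(z)=-8\epsilon m^2$. Similarly, $\Theta(z-s)=\one_{\{z>s\}}-\epsilon_sm_s$, with derivatives $m_s$ and $-\epsilon_sm_s$. The chain rule and \eqref{eqz} give
\[
\rho=\epsilon\bigl(m^2q+(1-m)\one_M\bigr),\qquad
\rho_s=(\epsilon_s-\epsilon)\,m_s\,q-\epsilon\,\frac{m_s}m\one_M .
\]
Direct integration shows that
\[
\int w(s)(\epsilon_s-\epsilon)m_s\dd s=-\tfrac43\epsilon m^2,\qquad
\int w(s)m_s\dd s=\tfrac43m(1-m).
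\]
Therefore $\int w(s)\rho_s\dd s=-\frac43\rho$.

To localize this identity in $y$, let $I_s$ be the closed interval with endpoints $0$ and $s$, and let $\kappa_s=\exp(-2\dist(z,I_s))$. Then
\[
\int w(s)\kappa_s^2\dd s=4m^2,\qquad
|\nabla\kappa_s|\le2\kappa_s|\nabla z|,\qquad
1-\kappa_s\le2\min(1,|z|).
\]
The first term of $\rho_s$ vanishes unless $z\in I_s$, where $\kappa_s=1$. For the second term we use $m_s/m\le e^{|s|}$ and $\int w(s)e^{|s|}\dd s=2$. This gives
\[
\Bigl|\int w(s)\kappa_s\rho_s\dd s+\tfrac43\rho\Bigr|\le4\cdot\one_M\min(1,|z|).
\]
Multiplying by $\eta$ and integrating by parts, we find
\[
2\br{\eta\rho}\le\frac32\int w(s)\,\bigl|\br{D_s\,\eta\kappa_s+\nabla D_s\cdot\nabla(\eta\kappa_s)}\bigr|\dd s
+6\br{|\eta|\one_M\min(1,|z|)}.
\]
Note that $1-(1+t)e^{-t}\ge\frac14\min(1,t)^2$ for $t\ge0$. Young's inequality thus yields
\[
2\br{\eta\rho}\le2S+T+C\br{(\eta^2+|\nabla\eta|^2)m^2+\eta^2\one_M+\eta^2|\nabla F|^2}.
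\]
The first two terms in the bracket have the required bound, because $m^2\le|F-\chi|$ and $\one_M\le2|F-\chi|$.

For the third term let $B=\Theta(\varphi-y)$, so that $\int|B-\chi|\dd y=1$ and $\int|\nabla B|^2\dd y\le1$. Testing $\Delta F=F-\chi$ with $\eta^2(F-B)$ gives
\[
\br{\eta^2|\nabla F|^2}=\br{\eta^2\nabla F\cdot\nabla B-2\eta(F-B)\nabla\eta\cdot\nabla F-\eta^2(F-\chi)(F-B)}.
\]
By Young's inequality and $(F-B)^2\le|F-\chi|+|B-\chi|$, the left-hand side is at most $C\av{(\eta^2+|\nabla\eta|^2)(1+\ell)}$.
\end{proof}

The weight $\ell$ has no universal pointwise bound, since it is large on steep slopes of the potential. Its large values are, however, controlled by $v$.

\begin{lemma}\label{lemWeight}
It holds that $\ \av{(\eta^2+|\nabla\eta|^2)(1+\ell)}\le C\bigl(\|u\|^2+\|u\|\,\|v\|\bigr)$.
\end{lemma}

\begin{proof}
Let $g=R\varphi=\varphi+v$, so that $\Delta g=v$. Expanding $|\nabla g-\nabla v|^2$ gives
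\begin{equation}\label{eqLocal}
|\nabla g|^2+|\nabla v|^2+2v^2=|\nabla\varphi|^2+2\dv(v\nabla g).
\end{equation}
Multiply by $v^2$ and integrate. Since $\av{v^2\dv(v\nabla g)}=-\frac23\av{\nabla(v^3)\cdot\nabla g}=\frac23\av{v^4}$, we obtain
\begin{equation}\label{eqFourth}
\av{v^2|\nabla g|^2}+\av{v^2|\nabla v|^2}+\tfrac23\av{v^4}\le\|v\|^2 .
\end{equation}
The variance of $Z$ under $P_x$ is the periodic function $R(\varphi^2)-g^2$. Applying $1-\Delta$ shows that it equals $R(v^2+2|\nabla g|^2)$. By \eqref{eqLocal} and $|\nabla\varphi|\le1$,
\[
\ell^2\le v^2+R(v^2+2|\nabla g|^2)\le2+h,\qquad\text{where}\quad h=v^2+4R\dv(v\nabla g).
\]
The operator $R\dv$ is a contraction from $L^2(\mu)$ to $H^1(\mu)$. So \eqref{eqFourth} implies $\|h\|+\|\nabla h\|\le C\|v\|$. Now $1+\ell\le4+h$. The constant contributes at most $C\|u\|^2$ by \eqref{eqeta}. For the rest, $|\eta|\le1$ and \eqref{eqeta} give
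\[
\av{(\eta^2+|\nabla\eta|^2)h}=\av{\eta^2h}-\av{\eta\,\nabla\eta\cdot\nabla h}-\av{h\eta\,\Delta\eta}\le C\|u\|\,\|v\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmMono}]
The number $\psi(x)$ is the mean of the law with survival function $y\mapsto\Psi(z(x,y))$. This law has density $4\min(F,1-F)$ with respect to the law of $Z$. Under $P_x$ the variable $F(x,Z)$ is uniform, so this density has second moment $4/3$. By the Cauchy--Schwarz inequality,
\[
\|\psi-\varphi\|^2\le\tfrac43\,\E(Z-\varphi(\bX_0))^2=\tfrac83\,A_2(\delta)^2/\sigma^2 .
\]
Now \eqref{eqMono1} follows from Lemma~\ref{lemExact} and $\|u\|^2\le2\bar r(\delta)$.

Next, $R_4\varphi-\varphi=(4-\Delta)^{-1}\Delta\varphi$ and $v=(1-\Delta)^{-1}\Delta\varphi$, so $\|R_4\varphi-\varphi\|\le\|v\|$. Lemmas~\ref{lemExact}--\ref{lemWeight} give
\[
\delta A_1'(\delta)\ge-C\sigma\bigl(\|u\|^2+\|u\|\,\|v\|\bigr).
\]
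Identity \eqref{eqA2} reads $-\delta(A_2^2)'=\sigma^2\|v\|^2$. As $A_2\le\sigma$, it implies $-\delta A_2'\ge\sigma\|v\|^2/2$. Hence
\[
\delta\,(2A_1-A_2)'\ge\sigma\bigl(\tfrac12\|v\|^2-C\|u\|\,\|v\|-C\|u\|^2\bigr)\ge-C\sigma\|u\|^2,
\]
which gives \eqref{eqMono2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmBias}]
The upper bounds are in Lemma~\ref{lemBasic}. For the lower bounds, integrate \eqref{eqMono1} and \eqref{eqMono2} from $\delta$ to $\infty$, using that $A_2$ is nonincreasing and that $A_1,A_2\to A$. By Lemma~\ref{lemDecay}, $r(s)$ and hence $\bar r(s)$ are $O(s^{-1/6})$ for fixed coefficients. So the integrals in \eqref{eqEncl} and \eqref{eqEncl2} tend to zero as $\delta\to\infty$. Inequality \eqref{eqIntro3} follows from \eqref{eqEncl} and $A_2\le\hat A$. For additive noise, $X_t-X_0=\sigma W_t+O(t)$ with a standard Brownian motion $W$. Thus $A_1(0+)=A_2(0+)=\sigma$, and the last claim follows by letting $\delta\to0$ in \eqref{eqEncl}.
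\end{proof}

\subsection{Derivation of the result in dimension one}

The notation introduced after Lemma~\ref{lemBasic} is no longer in force.

\begin{proof}[Proof of Theorem~\ref{thmOne}]
\emph{Step 1: reduction to an entropy.} Use the coordinate $y$ with $\mathrm{d}y=\mu(\mathrm{d}x)$. Then $\av\cdot$ is the Lebesgue average over $[0,1]$, and signs of increments are unchanged. The generator becomes $\partial_y\rho^{-1}\partial_y$ with the $1$-periodic function $\rho=2x'(y)^2/a$. The harmonic mean formula of one-dimensional homogenization gives $A^2=2p^2/\av\rho$. Since $\av{\log x'}\le\log p$,
\begin{equation}\label{eqEntropy}
\av{\log a}-\log A^2\le\log\av\rho-\av{\log\rho}.
\end{equation}

\emph{Step 2: Riccati equations.} For $\lambda=1/\delta$ let $h_\pm$ be the positive Floquet solutions of $(h'/\rho)'=\lambda h$ that decay at $\pm\infty$. The positive functions $f=-h_+'/\rho$ and $k=h_-'/\rho$ satisfy $f''=\lambda\rho f$ and $k''=\lambda\rho k$. Define
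\[
\alpha(y)=\frac{\int_y^\infty h_+}{h_+(y)}=-\frac f{f'},\qquad
\beta(y)=\frac{\int_{-\infty}^yh_-}{h_-(y)}=\frac k{k'},\qquad
g=\frac{\alpha\beta}{\alpha+\beta}.
\]
These functions are periodic in $y$ and smooth in $\lambda$, and
\[
\alpha'=\lambda\rho\alpha^2-1,\qquad\beta'=1-\lambda\rho\beta^2 .
\]
The resolvent kernel is proportional to $h_-(y\wedge y')h_+(y\vee y')$. So the function $u$ of Lemma~\ref{lemBasic} equals $(\alpha-\beta)/(\alpha+\beta)$. The Riccati equations give $g'=u$ and $2gu'=4\lambda\rho g^2-1+u^2$. Averaging the last identity yields
\begin{equation}\label{eqThree}
4\lambda\av{\rho g^2}=1-3\av{u^2}.
\end{equation}
The Wronskian of $f$ and $k$ is constant and $k/f\to0$ at $-\infty$, so we also have
\[
g(y)=f(y)^2\int_{-\infty}^yf^{-2}.
\]

\emph{Step 3: a differential inequality.} Differentiating $(1/\alpha)'=\alpha^{-2}-\lambda\rho$ in $\lambda$ gives $\partial_\lambda(1/\alpha)(y)=f(y)^{-2}\int_y^\infty\rho f^2$. By Fubini's theorem and periodicity,
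\[
-\partial_\lambda\av{\log\alpha}=\Bigl\langle\rho f^2\int_{-\infty}^y\alpha f^{-2}\Bigr\rangle .
\]
Note that $\int_{-\infty}^y\alpha^{-1}f^{-2}=-\int_{-\infty}^yf'f^{-3}=\frac12f(y)^{-2}$. The Cauchy--Schwarz inequality therefore gives
\[
g^2\le f^4\int_{-\infty}^y\alpha f^{-2}\int_{-\infty}^y\alpha^{-1}f^{-2}=\frac12f^2\int_{-\infty}^y\alpha f^{-2}.
\]
With \eqref{eqThree} and Lemma~\ref{lemBasic} we conclude that
\begin{equation}\label{eqODE}
\lambda\,\partial_\lambda\av{\log(\sqrt\lambda\,\alpha)}\le\tfrac12-2\lambda\av{\rho g^2}=\tfrac32\av{u^2}\le3\bar r(1/\lambda).
\end{equation}

\emph{Step 4: the limits.} At an extremum of $\alpha$ we have $\lambda\rho\alpha^2=1$. So $\sqrt\lambda\,\alpha$ is bounded above and below, and $\alpha'$ is bounded, uniformly in $\lambda$. As $\lambda\to0$, the oscillation of $\sqrt\lambda\,\alpha$ thus tends to zero, and $\lambda\av{\rho\alpha^2}=1$ shows that $\sqrt\lambda\,\alpha\to\av\rho^{-1/2}$. At an extremum of $\alpha\sqrt\rho$ we have $\lambda\rho\alpha^2-1=-\alpha\rho'/(2\rho)$. Hence $\sqrt\lambda\,\alpha\to\rho^{-1/2}$ uniformly as $\lambda\to\infty$. Integrating \eqref{eqODE} against $\mathrm{d}\lambda/\lambda$ now gives
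\[
\log\av\rho-\av{\log\rho}\le6\Ar .
\]
With \eqref{eqEntropy}, this proves \eqref{eqOne} and the first inequality in \eqref{eqIntro2}.

\emph{Step 5: the reverse bound.} Let the noise be additive. By scaling we may take $p=1$ and $\sigma^2=2$. Put $D=A^2/\sigma^2\le1$ and $B=\|V'\|_\infty$. Since $|X_\delta-X_0-\sqrt2W_\delta|\le B\delta$, we have $|u_\delta|\le B\sqrt\delta$. We use this bound for $\delta\le(1+B)^{-2}$, the bound $r\le1/6$ up to $\delta=4/D$, and Lemma~\ref{lemDecay} beyond. The result is
\[
\Ar\le\frac16\log\frac{(1+B)^2}D+C,
\]
which is the second inequality in \eqref{eqIntro2}. The optimality of the constant $6$ follows in Subsection~\ref{subsecLow}.
\end{proof}

\section{The choice of the subsampling rate}\label{secRate}

Apart from the noise bound $\sigma$, the bounds in Theorem~\ref{thmBias} depend on three curves only: the mean run length, the mean absolute increment and the mean square increment, as functions of the step size. Each value of these curves is an almost sure limit of averages along one path of $X$.

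This supplements the criterion of \cite{LSTW26} with a guarantee. Given a tolerance $\theta>0$, call $\delta$ admissible if
\[
\hat A(\delta)-A_1(\delta)+\frac8{\sqrt3}A_2(\delta)\int_\delta^\infty\sqrt{\bar r(s)}\,\frac{\mathrm{d}s}s\le\theta .
\]
Under Assumption~\ref{ass}, all sufficiently large $\delta$ are admissible, and every admissible $\delta$ satisfies $0\le\hat A(\delta)-A\le\theta$.

In a confining potential the estimator tends to zero for large steps, and one looks for a plateau over a finite range. Since our constants do not depend on the period, the monotonicity formula extends to this case. Write $\Gamma=A_2-A_1$.

\begin{corollary}[Finite ranges of step sizes]\label{corWindow}
Suppose that Assumption~\ref{ass} holds, or that $\bX$ is the stationary solution of \eqref{eqLangevin} for a smooth potential with $\int_{\R^d}e^{-V}<\infty$. Then for $0<\delta_1<\delta_2<\infty$,
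\[
0\le A_2(\delta_1)-A_2(\delta_2)\le2\bigl(\Gamma(\delta_1)-\Gamma(\delta_2)\bigr)+C\sigma\int_{\delta_1}^{\delta_2}\bar r(s)\frac{\mathrm{d}s}s .
\]
\end{corollary}

\begin{proof}
In the periodic case, integrate \eqref{eqMono2} and use \eqref{eqA2}. In the second case choose smooth potentials $V_n$ of period $2n+2$ that agree with $V$ on $[-n,n]^d$, such that $e^{-V_n}$ has mass at most $1/n$ on the rest of the cell $[-n-1,n+1)^d$. The initial laws on these cells converge in total variation, and solutions with the same starting point agree until they leave $[-n,n]^d$. So the laws of the increments on bounded time intervals converge in total variation, and $\bar r$ converges boundedly. By the forward-backward martingale decomposition \cite{LZ88}, $X_t-X_0$ is half the difference of two $N(0,\sigma^2t)$ variables. Hence $\E(X_t-X_0)^4\le3\sigma^4t^2$ for all $n$, and $A_1$ and $A_2$ converge as well.
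\end{proof}

Thus a range on which the run area and $\Gamma$ are small is a plateau of $A_2$. The corollary applies to the two-scale potentials of \cite{PS07}, uniformly in $\varepsilon$.

\section{Application to model problems}\label{secExamples}

\subsection{Periodic potentials at low temperature}\label{subsecLow}

Consider \eqref{eqLangevin} with $d=1$ and $V=\beta U$, where $U$ is smooth, $1$-periodic and not constant. Then $\sigma^2/A^2=\int_0^1e^{\beta U}\int_0^1e^{-\beta U}$, see \cite{PS07}. By \eqref{eqIntro2}, as $\beta\to\infty$,
\[
6\Ar=\log\frac{\sigma^2}{A^2}+O(\log\beta)=\beta\,(\max U-\min U)+o(\beta).
\]
So the area under the run curve determines the barrier height in this limit. The ratio of $\log(\sigma^2/A^2)$ to $\Ar$ tends to $6$, which completes the proof of Theorem~\ref{thmOne}.

\subsection{Limits of the run criterion}

The term $\hat A-A_1$ cannot be removed from \eqref{eqIntro3}. Let $H$ be smooth with $H'>0$ and $H(x+1)=H(x)+1$. Let $X=H(W)$, where $W$ is a Brownian motion started uniformly on $[0,1)$. Then Assumption~\ref{ass} holds, $L\equiv2$ and $A=1$, whereas $\hat A(0+)^2=\int_0^1(H')^2$ can be arbitrarily large.

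Without reversibility, the area does not control the bias even for additive noise.

\begin{proposition}
For every $K>0$ there is a smooth periodic function $f$ such that the solution of
\[
\mathrm{d}Y_t=\mathrm{d}W_t^{(1)},\qquad\mathrm{d}X_t=f(Y_t)\dd t+\mathrm{d}W_t^{(2)},
\]
with $Y_0$ uniform on a period, has $\sigma=1$, $A\ge K$ and $\int_0^\infty|r(\delta)|\dd\delta/\delta\le1/K$.
\end{proposition}

\begin{proof}
Let $G$ be smooth, even and supported in $[-1,1]$, with $\int G^2=1$. For small $h>0$ let $f(y)=Kh^{-3/2}G'(y/h)$ on $[-1,1]$, extended with period $2$. Solving the cell problem shows that $A^2-1$ is four times the variance of a primitive of $f$. Hence $A^2\to1+2K^2$ as $h\to0$.

Given $Y_\delta$ modulo $2$, the increments $X_\delta-X_0$ and $X_{2\delta}-X_\delta$ are independent with the same law. Thus $r(\delta)=-\frac12\|u_\delta\|^2$, where $u_\delta(y)=\E_y\sgn(X_\delta-X_0)$. Let $T$ be the hitting time of $2\Z$ by $Y$, and let $I=\int_0^{T\wedge\delta}f(Y_t)\dd t$. Condition on $Y$ up to time $T\wedge\delta$. Then $X_\delta-X_0-I$ is symmetric, because $f$ is odd, and its density is at most $(2\pi\delta)^{-1/2}$. Therefore $|u_\delta(y)|\le\E_y\min(1,|I|/\sqrt\delta)$.

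With constants $c$ depending on $K$ and $G$, we have $|I|\le ch^{-3/2}\delta$. The Green function of $Y$ killed on $2\Z$ is at most $2h$ on the support of $f$, so $\E_y|I|\le ch^{1/2}$. Finally, $I=0$ unless $Y$ meets this support before time $\delta$, which has probability at most $c(h+\sqrt\delta)$. Altogether,
\[
|r(\delta)|\le c\min\bigl\{\delta/h^3,\ h+\sqrt\delta,\ h/\delta\bigr\}.
\]
Splitting at $\delta=h^4$ and $\delta=\sqrt h$ gives $\int_0^\infty|r(\delta)|\dd\delta/\delta=O(h^{1/4})$.
\end{proof}

\section{Conclusion and outlook}

For reversible periodic diffusions, monotone runs and the first two absolute moments of the increments enclose the homogenized diffusion constant, with constants that are independent of the dimension and of the medium. For additive noise, the total relative bias is bounded by the run curve alone, and in dimension one we found the optimal constant in the exponential form of this bound.

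Three questions remain. Our results concern the limit of a long record, and we have not analyzed the sampling error of the bounds. The fiber lay-down model of \cite{LSTW26} is neither elliptic nor reversible, so it is not covered. Finally, \eqref{eqIntro1} is informative only for small $\Ar$, and we do not know whether $A\ge\sigma e^{-C\Ar}$ holds for additive noise in dimension $d\ge2$.

\appendix

\section{Decay of the run excess}\label{secAppendix}

By scaling we take $p=1$.

\begin{lemma}\label{lemDecay}
Under Assumption~\ref{ass} there are $D>0$ and $K\ge1$ such that
\[
r(\delta)\le CK(D\delta)^{-1/6}\qquad\text{for }\delta\ge4/D .
\]
If $d=1$ and $a\equiv2$, one can take $D=A^2/2$ and $K=4$.
\end{lemma}

\begin{proof}
We choose $D$ and $K$ with the following properties:
\begin{itemize}
\item[(i)] the spectral gap of $\mathcal{L}$ on the torus is at least $D$;
\item[(ii)] $|\E e^{ik(X_t-X_0)}|\le\exp(-4Dt\sin^2(k/2))$ for $|k|\le\pi$;
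\item[(iii)] $\E(X_t-X_0)^2\le K(1+Dt)$.
\end{itemize}
The expectation in (ii) is $\av{e^{-ikx_d}P_te^{ikx_d}}$. So (ii) holds if $-\mathcal{L}\ge4D\sin^2(k/2)$ on functions $G$ for which $e^{-ikx_d}G$ is periodic. In general, this and (i) hold for small $D$ by comparison with the Laplacian, and (iii) follows from $\hat A\le\sigma$.

For $d=1$ and $a\equiv2$, we have $D=A^2/2=(\int_0^1e^V\int_0^1e^{-V})^{-1}$. For $G$ as above and $|x-x'|\le1$, the Cauchy--Schwarz inequality gives
\[
|G(x')-G(x)|^2\le D^{-1}\av{|G'|^2}.
\]
Taking $k=0$ gives (i), and taking $x'=x+1$ gives (ii). The function $N(x)=\int_0^xe^V/\int_0^1e^V$ is harmonic, $N(x)-x$ has oscillation at most $1$, and $\E(N(X_t)-N(X_0))^2=2Dt$. This gives (iii) with $K=4$.

Now let $n=D\delta\ge4$ and $s=\sqrt n/D\le\delta/2$. Put $\xi_1=X_s-X_0$ and $\xi_2=X_\delta-X_s$. The signs of $\xi_1+\xi_2$ and $\xi_2$ agree unless $|\xi_2|\le|\xi_1|$. Hence
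\[
\|u_\delta\|\le\|P_su_{\delta-s}\|+2P(|\xi_2|\le|\xi_1|)^{1/2}.
\]
Reversibility gives $\av{u_{\delta-s}}=0$, so the first term is at most $e^{-\sqrt n}$ by (i). By (iii), $P(|\xi_1|>n^{1/3})\le2Kn^{-1/6}$. Esseen's concentration inequality \cite[Chapter~1]{Pet95} states that $P(|\xi|\le t)\le Ct\int_{|k|\le1/t}|\E e^{ik\xi}|\dd k$ for every real random variable $\xi$ and $t>0$. With (ii) it gives $P(|\xi_2|\le n^{1/3})\le Cn^{-1/6}$. The claim follows from $r(\delta)=\frac12\|u_\delta\|^2$.
\end{proof}

\begin{thebibliography}{AGPSZ23}

\bibitem[AGPSZ23]{AGPSZ23} A.~Abdulle, G.~Garegnani, G.~A.~Pavliotis, A.~M.~Stuart and A.~Zanoni. Drift estimation of multiscale diffusions based on filtered data. \emph{Found. Comput. Math.} 23, 2023.

\bibitem[Ban19]{Ban19} C.~Bandt. Order patterns, their variation and change points in financial time series and Brownian motion. arXiv:1910.09978.

\bibitem[BD20]{BD20} R.~V.~Bessonov and S.~A.~Denisov. A spectral Szeg\H{o} theorem on the real line. \emph{Adv. Math.} 359, 2020.

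\bibitem[DFGW89]{DFGW89} A.~De~Masi, P.~A.~Ferrari, S.~Goldstein and W.~D.~Wick. An invariance principle for reversible Markov processes. Applications to random motions in random environments. \emph{J. Stat. Phys.} 55, 1989.

\bibitem[EO15]{EO15} S.~Esedo\=glu and F.~Otto. Threshold dynamics for networks with arbitrary surface tensions. \emph{Comm. Pure Appl. Math.} 68, 2015.

\bibitem[FKP91]{FKP91} R.~Fefferman, C.~Kenig and J.~Pipher. The theory of weights and the Dirichlet problem for elliptic equations. \emph{Ann. of Math.} 134, 1991.

\bibitem[Gea35]{Gea35} R.~C.~Geary. The ratio of the mean deviation to the standard deviation as a test of normality. \emph{Biometrika} 27, 1935.

\bibitem[GZ21]{GZ21} G.~Garegnani and A.~Zanoni. Robust estimation of effective diffusions from multiscale data. arXiv:2109.03132.

\bibitem[Kot84]{Kot84} S.~Kotani. Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schr\"odinger operators. In \emph{Stochastic Analysis (Katata/Kyoto, 1982)}. North-Holland, 1984.

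\bibitem[KPK13]{KPK13} S.~Krumscheid, G.~A.~Pavliotis and S.~Kalliadasis. Semiparametric drift and diffusion estimation for multiscale diffusions. \emph{Multiscale Model. Simul.} 11, 2013.

\bibitem[KV86]{KV86} C.~Kipnis and S.~R.~S.~Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1986.

\bibitem[LSTW26]{LSTW26} F.~Lindner, A.~Schmei\ss er, F.~Trolldenier and R.~Wegener. Data-driven subsampling rates for diffusion parameter estimation of SDEs. arXiv:2606.13615.

\bibitem[LZ88]{LZ88} T.~J.~Lyons and W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.

\bibitem[Mou16]{Mou16} J.-C.~Mourrat. Efficient methods for the estimation of homogenized coefficients. arXiv:1609.06674.

\bibitem[MP18]{MP18} T.~Manikas and A.~Papavasiliou. Diffusion parameter estimation for the homogenized equation. arXiv:1807.00915.

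\bibitem[Pet95]{Pet95} V.~V.~Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.

\bibitem[PS07]{PS07} G.~A.~Pavliotis and A.~M.~Stuart. Parameter estimation for multiscale diffusions. \emph{J. Stat. Phys.} 127, 2007.

\bibitem[Sha26]{Sha26} A.~Shapira. A Thomson-type variational principle for diffusion coefficients. arXiv:2606.04636.

\bibitem[UL24]{UL24} A.~Ullrich and T.~Laux. Median filter method for mean curvature flow using a random Jacobi algorithm. arXiv:2410.07776.

\end{thebibliography}
\end{document}
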